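# The asymptotically optimal complex Robin parameter for decompositions with cross points. Application to many subdomains, optimal control and Helmholtz problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Robin parameter of a Schwarz algorithm is usually optimized on a separable model. We minimize instead, over all complex parameters, the spectral radius of the actual non-overlapping algorithm, for Crouzeix–Raviart elements on polyhedral decompositions with cross points. For a fixed non-resonant decomposition and a small mesh size, the problem reduces to minimizing $\operatorname{Re}\sqrt\mu$ on a convex set generated by an interface spectrum. For the Dirichlet problem with a constant complex reaction term and many equidistributed subdomains, we obtain asymptotic formulas in closed form. In that regime the complex parameter optimized for two half-pipes converges below the critical angle $\pi/3$ and diverges above it. We apply the results to a control problem, and to the Helmholtz equation at a fixed frequency.

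MSC: 65N55; 65N30; 30E10; 35P15; 47A55; 49M27

Keywords: Complex best approximation; Domain decomposition; Schwarz algorithms; Cross points; Optimal control.

## 1 Introduction

In the algorithm of P.-L. Lions [18], extended to waves by B. Després [7], non-overlapping subdomains exchange the Robin data $\partial_nw+\ell w$. The speed of convergence depends strongly on $\ell$, which is commonly chosen by Fourier analysis on two half-spaces, see [10]. For the operator $-\Delta+\eta$ on two half-pipes, this leads to the homographic best approximation problem

$$\inf_{\ell\in\mathbb C}\ \sup_{k_{\min}\le k\le k_{\max}}\left|\frac{\omega(k)-\ell}{\omega(k)+\ell}\right|,\qquad \omega(k)=\sqrt{k^2+\eta}. \tag{1.1}$$

B. Delourme and L. Halpern [6] solved it for $\operatorname{Im}\eta>0$ and large $k_{\max}$. With $\theta_{\min}=\operatorname{Arg}\omega(k_{\min})$, their parameter has a modulus of order $\sqrt{k_{\max}}$, and

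$$\operatorname{Arg}\ell\longrightarrow\min\left(\frac{\theta_{\min}}2,\frac\pi6\right). \tag{1.2}$$

They left open the bounded and discrete problems with subdomains of different sizes [6, Section 5.1].

Problem (1.1) is a substitute for the problem met in computations. Let $\delta(\ell)$ be the spectral radius of one parallel iteration of the discrete algorithm, on the decomposition actually used. One wants to find

$$\delta^*=\inf_{\ell\in\mathbb C}\delta(\ell), \tag{1.3}$$

and the parameters which achieve it. The iteration matrix is not normal, and in general there is no separation of variables.

This paper solves (1.3) to leading order. The operator is $-\operatorname{div}(a\nabla\,\cdot)+\eta$, with $a$ real, symmetric, bounded and elliptic, in dimension 2 or 3. The subdomains are unions of elements of a coarse mesh of size $H$. The discretization uses Crouzeix–Raviart elements on a regular refinement of size $h$. We write $\Gamma$ for the union of the interfaces, and $\mathbb R_-=(-\infty,0]$. There are two regimes, defined precisely in Section 2.2.

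- **(F)** The decomposition is fixed and non-resonant, and $h\to0$. We set $b=1$. The set $\Sigma$ is the union of the spectra of two continuous Steklov problems on $\Gamma$, one for functions which are continuous across $\Gamma$, the other for functions which change sign.
- **(M)** There are many equidistributed subdomains: $H\to0$, and $h\le H^{1+\gamma}$ for some $\gamma>0$. The boundary condition is Dirichlet, $\eta$ is constant, and $\eta+\lambda_1\notin\mathbb R_-$, where $\lambda_1$ is the first eigenvalue of $-\operatorname{div}(a\nabla\,\cdot)$ in the whole domain $\Omega$. We set $b=|\Omega|/(2|\Gamma|)$ and $\Sigma=\{\eta+\lambda_1\}$.

In both regimes, $k_{\max}$ is a number of order $1/h$, independent of $\eta$, defined in (2.5). The closed convex hull of $\Sigma+\mathbb R_+$ is denoted by $\mathcal K$. There are five results.

### 1.A The convergence factor.

If $|\ell|^2/(bk_{\max})$ and $\operatorname{Re}\ell/|\ell|$ are bounded below by positive constants, then

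$$1-\delta(\ell)=2\min\left(\frac{\operatorname{Re}\ell}{k_{\max}},\ b\min_{\mu\in\Sigma}\operatorname{Re}\frac\mu\ell\right)+o\left(\frac b{|\ell|}\right). \tag{1.4}$$

### 1.B Solution of the min-max problem.

If $\mathcal K$ does not meet $\mathbb R_-$, then $\operatorname{Re}\sqrt\mu$ has a unique minimum point $\mu_*$ on $\mathcal K$. The solution of (1.3) is

$$\ell^*=\sqrt{b\,k_{\max}\,\mu_*},\qquad 1-\delta^*\sim2\sqrt{\frac b{k_{\max}}}\ \operatorname{Re}\sqrt{\mu_*}, \tag{1.5}$$

in the sense that $1-\delta(\ell)\sim1-\delta^*$ if and only if $\ell\sim\ell^*$.

If $\mathcal K$ meets $\mathbb R_-$, which can happen only in regime (F), then $\delta^*\ge1-o(\sqrt h)$.

### 1.C Operational formulas: many subdomains.

In regime (M),

$$\ell^*=\sqrt{\frac{|\Omega|\,k_{\max}}{2|\Gamma|}\,(\eta+\lambda_1)},\qquad 1-\delta^*\sim\sqrt{\frac{2|\Omega|}{|\Gamma|\,k_{\max}}}\ \operatorname{Re}\sqrt{\eta+\lambda_1}. \tag{1.6}$$

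### 1.D The angle $\pi/3$ is a threshold for divergence.

In regime (M), let $\operatorname{Im}\eta>0$ and $k_{\min}^2=\lambda_1$. With the parameter of [6], the algorithm is eventually convergent if $\theta_{\min}<\pi/3$, and eventually divergent if $\theta_{\min}>\pi/3$. The optimal phase is $\theta_{\min}$ in all cases.

### 1.E Undamped waves.

Consider the Helmholtz equation at a fixed frequency, with piecewise Lipschitz $a$ and an impedance condition on part of the boundary. Fix a decomposition whose subdomain problems are well-posed with Dirichlet data on $\Gamma$. Then $\delta^*=1-(C+o(1))k_{\max}^{-1/2}$ with $C>0$. No relaxation and no nontrapping assumption is needed.

For real coercive problems, bounds of the form $1-c\sqrt h$ are known in general geometry. We refer to Qin and Xu [22], who also use nonconforming elements, to Lui [20], and to Loisel [19] for related condition numbers. Gander and Kwok [12] study the choice of the parameter at cross points. These works determine the order of the best parameter. Explicit constants have been obtained in separable geometries, for instance in [11] for two rectangles. The closest result for complex $\eta$ is that of Dolean, Gander and Kyriakis [8], who optimize transmission conditions on many overlapping strips.

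For the Helmholtz equation, the general convergence theory rests on energy estimates and relaxation [2, 7, 21]. Mesh-independent rates are known for modified algorithms: with nonlocal operators [5] or, for two subdomains and a coercive problem, with two parameters and relaxation [4].

To our knowledge, (1.5) and (1.6) are new for general decompositions even when $\eta$ is real. The presence of $\lambda_1$ in (1.6) recalls Garabedian's formula for the relaxation factor of SOR [13]. The passage from Steklov eigenvalues to volume eigenvalues is a known homogenization effect, see [14].

The proof rests on a Cayley transform of the iteration matrix. We show that it splits, up to a small error, into a compact block and a multiple of a Hermitian block. The first carries the low frequencies and the second the mesh frequencies.

Section 2 defines the algorithm and collects finite element tools. Section 3 analyses the spectrum of the iteration. Section 4 proves **1.A** and **1.B**. Section 5 proves **1.C**, **1.D** and **1.E**, and treats the control problem. Section 6 lists the cases which remain open.

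## 2 Definition of the algorithm and of the min-max problem

### 2.1 The discrete Robin-Schwarz algorithm

Let $\Omega\subset\mathbb R^d$, $d=2$ or $3$, be a bounded connected Lipschitz polyhedron. Consider

$$-\operatorname{div}(a\nabla w)+\eta w=f\ \text{ in }\Omega,\qquad w=0\ \text{ on }\Gamma_D,\qquad a\nabla w\cdot n+\beta w=0\ \text{ on }\Gamma_R=\partial\Omega\setminus\Gamma_D. \tag{2.1}$$

The matrix $a$ is real, symmetric, measurable, bounded and uniformly positive. The functions $\eta$ and $\beta$ are complex and bounded. These data are fixed.

Let $h=2^{-J}H$, and call *level* any number $R=2^{-i}H$ with $0\le i\le J$. We are given nested conforming simplicial meshes $\mathcal T_R$, one for each level. Every element of $\mathcal T_R$ has diameter at most $CR$ and contains a ball of radius $cR$.

There are at least two subdomains. They partition $\Omega$, are unions of elements of $\mathcal T_H$, and have diameter at most $CH$. The skeleton $\Gamma$ is the union of the facets separating two subdomains. The set $\Gamma_D$ is a union of facets of $\mathcal T_H$.

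Let $W$ be the space of functions which are affine on each element of $\mathcal T_h$, are continuous at the barycenters of the interior facets not contained in $\Gamma$, and vanish at the barycenters of the facets in $\Gamma_D$. Gradients are taken element by element. The *trace* of $V\in W$, written $v$, consists of its two one-sided mean values on each fine facet of $\Gamma$. The space $X$ of traces has the scalar product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ of $L^2(\Gamma)^2$.

Let $\Pi$ be the exchange of the two sides. For a sign $s=\pm$, set

$$P_s=\tfrac12(I+s\Pi),\qquad X_s=P_sX,\qquad W_s=\{V\in W:\ v\in X_s\},\qquad W_0=\{V\in W:\ v=0\}.$$

Thus $W_+$ is the usual Crouzeix–Raviart space. Define

$$\mathfrak a(U,V)=\int_\Omega\big(a\nabla U\cdot\nabla\bar V+\eta U\bar V\big)+\int_{\Gamma_R}\beta U\bar V .$$

Let $\mathfrak a_0$ be this form for $\eta=1$ and $\beta=0$, and let $\|V\|_1^2=\mathfrak a_0(V,V)$. The norm of $L^2(\Omega)$ is $\|\cdot\|_0$, and that of $L^2(D)$ for another set $D$ is $\|\cdot\|_D$.

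Given Robin data $g^n\in X$, the algorithm computes $U^n\in W$, independently in each subdomain, and then exchanges data:

$$\mathfrak a(U^n,V)+\ell\langle u^n,v\rangle=\int_\Omega f\bar V+\langle g^n,v\rangle\quad\forall V\in W,\qquad g^{n+1}=\Pi(2\ell u^n-g^n). \tag{2.2}$$

Call $U\in W$ *harmonic* if $\mathfrak a(U,V)=0$ for all $V\in W_0$. By Proposition 3.2 below, each $u\in X$ has a unique harmonic extension $U$. The Dirichlet-to-Neumann matrix $S$ is defined by

$$\langle Su,v\rangle=\mathfrak a(U,V)\qquad\forall V\in W. \tag{2.3}$$

The iteration matrix of (2.2) is

$$\mathbf T(\ell)=\Pi(\ell-S)(\ell+S)^{-1}. \tag{2.4}$$

Its spectral radius is $\delta(\ell)$. If $\ell+S$ is singular, we set $\delta(\ell)=+\infty$.

### 2.2 The highest frequency and the interface spectrum

Define Hermitian positive matrices $M_s^0$ on $X_{-s}$, and the highest frequency, by

$$\langle M^0_sw,w\rangle=\min\{\|V\|_1^2:\ V\in W,\ P_{-s}v=w\},\qquad k_{\max}=\max_{s=\pm}\|M^0_s\|. \tag{2.5}$$

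The number $k_{\max}$ does not depend on $\eta$ or $\beta$.

Let $\mathcal W$ be the space of functions which are $H^1$ in each subdomain and vanish on $\Gamma_D$. Its subspaces $\mathcal W_+$, $\mathcal W_-$ and $\mathcal W_0$ consist of the functions whose two traces on $\Gamma$ are equal, opposite, and zero respectively.

**Regime (F).** The coarse mesh and the decomposition are fixed, and $b=1$. We assume *non-resonance*: the form $\mathfrak a$ is nondegenerate on each of $\mathcal W_0$, $\mathcal W_+$ and $\mathcal W_-$. We set $\Sigma=\Sigma_+\cup\Sigma_-$, where $\Sigma_s$ is the set of $\mu\in\mathbb C$ for which there is $U\in\mathcal W_s\setminus\{0\}$ with

$$\mathfrak a(U,V)=\mu\langle u,v\rangle\qquad\forall V\in\mathcal W_s. \tag{2.6}$$

**Regime (M).** Here $H\to0$ and $h\le H^{1+\gamma}$ with a fixed $\gamma>0$. We assume that $\Gamma_D=\partial\Omega$, that $\eta$ is constant, and that $\eta+\lambda_1\notin\mathbb R_-$. With $b=|\Omega|/(2|\Gamma|)$, we assume *equidistribution*:

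$$2b\int_\Gamma\psi\longrightarrow\int_\Omega\psi\qquad\forall\psi\in C(\overline\Omega). \tag{2.7}$$

We set $\Sigma=\{\eta+\lambda_1\}$. Condition (2.7) holds, for instance, for any periodic pattern of subdomains in a box.

*Remark 2.1.* Suppose that $\eta$ is a constant in $\mathbb C\setminus\mathbb R_-$ and $\beta=0$, as in [6]. Then $e^{-i\operatorname{Arg}\eta/2}\,\mathfrak a$ is coercive on $\mathcal W$. Every fixed decomposition is therefore non-resonant, and $\mathcal K$ lies in a half-plane which does not meet $\mathbb R_-$.

*Remark 2.2.* If the subdomains admit a two-coloring, changing the sign on one color shows that $\Sigma_-=\Sigma_+$.

### 2.3 Notations and finite element tools

All statements concern a sequence of discretizations in one of the two regimes, with $h\to0$, and hold far enough in the sequence. The constants $C,c>0$ do not depend on the index, which is omitted. We write $x\approx y$ if $cy\le x\le Cy$, and $x\sim y$ if $x/y\to1$. Square roots are principal, and $\operatorname{sp}$ denotes the spectrum.

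In both regimes $b\approx H$. Indeed, in (M) there are at least $cH^{-d}$ subdomains, each with a facet in $\Gamma$, and at most $CH^{-d}$ coarse facets.

Let $V\in W$ and $T\in\mathcal T_R$. Let $m_T$ be the mean of $V$ on $T$, and $m_{T,F}$ the mean of $V|_T$ on a facet $F$ of $T$. We use the inequalities

$$R^{-1/2}\|V-m_T\|_{\partial T}+R^{-1}\|V-m_T\|_T\le C\|\nabla V\|_T, \tag{2.8}$$

$$R^{-d/2}\|V-m_T\|_T+|m_T-m_{T,F}|\le CR^{1-2d/3}\|\nabla V\|_{L^{3/2}(T)}. \tag{2.9}$$

For $H^1$ functions these are the usual trace and Sobolev–Poincaré inequalities. They extend to $W$ by averaging at the fine vertices of $T$, as in [3]. The averaged function is continuous, and on each fine element it differs from $V$ by at most $Ch$ times the largest neighboring gradient.

Let $Q_R$ be the orthogonal projection of $X$ obtained by taking one-sided means on the facets of $\mathcal T_R$. It commutes with $\Pi$. From (2.8),

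$$\|v-Q_Rv\|^2\le CR\|\nabla V\|_0^2,\qquad \|v\|^2+\|V\|_{\partial\Omega}^2\le C\big(R^{-1}\|V\|_0^2+R\|\nabla V\|_0^2\big). \tag{2.10}$$

In particular $b\|v\|^2\le C\|V\|_1^2$, and $\mathfrak a$ is uniformly bounded on $W$.

For $w\in X$, let $Lw\in W$ have trace $w$ and all its other degrees of freedom zero. Then

$$h^{-1}\|Lw\|_0+\|\nabla Lw\|_0\le Ch^{-1/2}\|w\|. \tag{2.11}$$

**Lemma 2.1.** *We have $k_{\max}\approx1/h$.*

*Proof.* The upper bound follows from (2.11). Choose a level $R\approx h$ whose facets contain at least two fine facets, and $w\in X_{-s}\setminus\{0\}$ with $Q_Rw=0$. If $P_{-s}v=w$, then $\|w\|^2\le\|v-Q_Rv\|^2\le Ch\|V\|_1^2$. $\square$

The next lemma is a signed version of Clément's interpolation.

**Lemma 2.2.** *For each sign $s$ and each level $R$, there is a linear map $I_R:W\to W_s$ such that, for $T\in\mathcal T_R$,*

$$R^{-1}\|V-I_RV\|_T+\|\nabla I_RV\|_T\le CR^{-d/6}\|\nabla V\|_{L^{3/2}(\omega_T)}+CR^{-1/2}\|Q_RP_{-s}v\|_{\Gamma\cap\omega_T}. \tag{2.12}$$

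*Here $\omega_T$ is the union of the elements touching $T$. The first term on the right is at most $C\|\nabla V\|_{\omega_T}$.*

*Proof.* Let $p$ be a vertex of $\mathcal T_R$. On families of numbers $(c_T)_{T\ni p}$, impose the following constraints, for the facets containing $p$:

- $c_T=c_{T'}$ across an interior facet not in $\Gamma$;
- $c_T=s\,c_{T'}$ across a facet in $\Gamma$;
- $c_T=0$ at a facet in $\Gamma_D$.

Let $(c^p_T)$ be the orthogonal projection of $(m_T)_{T\ni p}$ on the subspace so defined. The constraint matrix has bounded size and entries $0,\pm1$, so only finitely many such matrices occur. Hence $|c_T^p-m_T|$ is at most $C$ times the largest residual of $(m_T)$ in the constraints.

The facet means $m_{T,F}$ satisfy the constraints exactly, except on $\Gamma$, where the residual is given by $Q_RP_{-s}v$. By (2.9), $R^{d/2-1}|c_T^p-m_T|$ is therefore bounded by the right side of (2.12).

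On $T$, let $I_RV$ be the affine function with vertex values $c_T^p$. The constraints give $I_RV\in W_s$, and (2.12) follows from (2.9). The last assertion is Hölder's inequality. $\square$

**Lemma 2.3.** *If $U$ is harmonic and $q=Su$, then for each level $R$,*

$$\|q\|\le Ch^{-1/2}\|U\|_1,\qquad \|Q_Rq\|\le C(h/R)^{1/4}h^{-1/2}\|U\|_1.$$

*Proof.* The first bound follows from (2.3) and (2.11).

Let $t=\sqrt{hR}$. For $T\in\mathcal T_R$ and a facet $F\subset\Gamma$ of $T$, interpolate $\min(1,\operatorname{dist}(x,\partial T\setminus F)/t)$ at the barycenters of the fine facets in $T$, and extend by zero. This defines $\psi_{T,F}\in W$. Its gradient is $O(1/t)$ and is supported in a set of volume $O(tR^{d-1})$. Its trace on $F$, from inside $T$, is $1$ except on a fraction $O(t/R)$ of $F$.

For $g\in Q_RX$, with values $g_{T,F}$, set $V=\sum g_{T,F}\psi_{T,F}$. Then $\|V\|_1\le Ct^{-1/2}\|g\|$ and $\|g-v\|\le C(t/R)^{1/2}\|g\|$. Insert these bounds in $\langle q,g\rangle=\mathfrak a(U,V)+\langle q,g-v\rangle$. $\square$

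## 3 The spectrum of the iteration

### 3.1 A perturbation lemma

Call a bounded sequence of matrices $K_n$ *compact* if, for each $\tau>0$, the $K_n$ are within distance $\tau$ of matrices of bounded rank. The sizes may grow with $n$.

A small perturbation of a large Hermitian matrix need not have an eigenvalue near a given unperturbed one. The logarithmic condition in the third assertion below prevents this, in the spirit of Kahan [16].

**Lemma 3.1.** *Let $(K_n)$ be a compact sequence, and let $B_n$ be Hermitian with spectrum in $[0,t_0]$, where $t_0=0$ or $1$. The block $B_n$ may be absent. Let $A_n=(K_n\oplus B_n)+E_n$ have size $N_n\ge2$, with $\|E_n\|\to0$.*

1. *If $\zeta\notin[0,t_0]$ is a limit of eigenvalues of $A_n$, it is a limit of eigenvalues of $K_n$.*
2. *If $\zeta\notin[0,t_0]$ is a limit of eigenvalues of $K_n$, it is a limit of eigenvalues of $A_n$.*
3. *If $\|B_n\|=1$ and $\|E_n\|\log N_n\to0$, then $1$ is a limit of eigenvalues of $A_n$.*

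*Proof.* It suffices to prove each conclusion along a subsequence of any given subsequence.

Choose orthonormal bases by listing successively the ranges of the low rank approximations of $K_n$ and of their adjoints, for $\tau=1,\frac12,\frac13,\dots$. Extended by zero, the $K_n$ then form a totally bounded family of operators on the space of square summable sequences. We may assume that they converge in norm to a compact operator $K$.

The spectrum is continuous at compact operators [17, Section IV.3], so $\operatorname{sp}K_n\cup\{0\}\to\operatorname{sp}K$ in the Hausdorff distance. We may also assume that $\operatorname{sp}B_n$ converges to a set $\mathcal S$.

On compact sets disjoint from $\mathcal Z=\operatorname{sp}K\cup\mathcal S$, the resolvents of $K_n\oplus B_n$ are uniformly bounded. Hence the eigenvalues of $A_n$ accumulate only in $\mathcal Z$, which proves 1. Comparing Riesz projections on small circles shows that each nonzero isolated point of $\mathcal Z$ is a limit of eigenvalues of $A_n$. This proves 2, and also 3 when $1$ is isolated in $\mathcal S$.

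Otherwise, $\mathcal S\setminus\operatorname{sp}K$ contains points $t$ arbitrarily close to $1$. It is enough to show that each such $t$ is a limit of eigenvalues of $A_n$.

Let $g(\zeta)=1-(\zeta-t)^2$. Only finitely many points of $\operatorname{sp}K$ satisfy $|g|\ge1-t^2/2$. Choose a real polynomial $p$ with $p(t)=1$, such that $p(K)$ annihilates the corresponding spectral subspaces. Fix $\tau>0$. For $j$ large, $f=pg^j$ satisfies

$$f(t)=1,\qquad\|f(K)\|<\tfrac12,\qquad |f(\zeta)|<\tfrac12\ \text{ for }\zeta\in\mathcal Z,\ |\zeta-t|\ge\tau.$$

Write $f(A_n)=D_n+E_n'$, where $D_n=f(K_n)\oplus f(B_n)$ and $\|E'_n\|\le C\|E_n\|$. The matrix $f(B_n)$ is Hermitian, with norm at least $1-o(1)$.

Choose even integers $k=k_n$ such that $k/\log N_n\to\infty$ and $k\|E_n\|\to0$. Let $\|\cdot\|_{(k)}$ be the Schatten norm of exponent $k$. The block $f(K_n)$ contributes at most $N_n2^{-k}$ to $\operatorname{tr}D_n^k$ and to $\|D_n\|_{(k)}^k$. Thus both quantities are equivalent to $\|f(B_n)\|_{(k)}^k$.

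Since $\|E_n'\|_{(k)}\le N_n^{1/k}\|E'_n\|=o(1/k)$, Hölder's inequality gives

$$\big|\operatorname{tr}f(A_n)^k-\operatorname{tr}D_n^k\big|\le\big(\|D_n\|_{(k)}+\|E'_n\|_{(k)}\big)^k-\|D_n\|_{(k)}^k=o\big(\|D_n\|_{(k)}^k\big).$$

Consequently $A_n$ has an eigenvalue $\zeta_n$ with $N_n|f(\zeta_n)|^k\ge\frac12\|f(B_n)\|^k$. Then $\liminf|f(\zeta_n)|\ge1$, so every cluster point of $\zeta_n$ is within $\tau$ of $t$. $\square$

### 3.2 The low frequencies

For $r\in X_s$, let $K_sr$ be the trace of the solution $U\in W_s$ of

$$\mathfrak a(U,V)=b\langle r,v\rangle\qquad\forall V\in W_s.$$

Let $\Sigma_h$ be the set of inverses of the nonzero eigenvalues of $K_+$ and $K_-$.

**Proposition 3.2.** *In both regimes the following properties hold.*

1. *The form $\mathfrak a$ satisfies a uniform inf-sup condition in the norm $\|\cdot\|_1$ on $W_0$, $W_+$ and $W_-$.*
2. *For each $\tau>0$ there is $C_\tau$ such that harmonic functions satisfy*
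$$\big|\mathfrak a(U,U)-\|U\|_1^2\big|\le\tau\|U\|_1^2+C_\tau b\|u\|^2. \tag{3.1}$$
3. *The sequences $K_+$ and $K_-$ are compact.*
4. *Every point of $\Sigma$ is a limit of points of $\Sigma_h$. Every finite cluster point of the sets $\Sigma_h$ lies in $\Sigma+\mathbb R_+$.*
5. *The set $\Sigma$ is nonempty and has no finite accumulation point. For each $\tau>0$ it lies in a region $|\operatorname{Im}\mu|\le\tau\operatorname{Re}\mu+C'_\tau$.*

*Proof.* **Regime (F).** We use two standard properties of Crouzeix–Raviart elements.

First, interpolation by facet means maps $\mathcal W_0,\mathcal W_\pm$ into $W_0,W_\pm$ and converges in $\|\cdot\|_1$, since it replaces the gradient by its mean on each element.

Second, a bounded sequence in $W_0$ or $W_\pm$ has a subsequence converging to an element of the corresponding continuous space. The convergence is strong in $L^2(\Omega)$, on $\Gamma$ and on $\partial\Omega$, and weak for the gradients. This follows from vertex averaging and Rellich's theorem on each coarse element, and from the fact that the jumps inside these elements have mean zero.

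Since $\mathfrak a-\mathfrak a_0$ contains only lower order terms, property 1 follows from non-resonance by the usual compactness argument [23].

If (3.1) failed, there would be harmonic functions with $\|U\|_1=1$, $u\to0$ and $|\mathfrak a(U,U)-1|\ge\tau$. A limit lies in $\mathcal W_0$ and solves the homogeneous problem there, so it vanishes. Then $\mathfrak a(U,U)-1\to0$, a contradiction. The same proof gives (3.1) for the continuous problem.

By (2.10), $\|(I-Q_R)K_s\|\le CR^{1/2}$, and $Q_R$ has rank at most $CR^{1-d}$. This proves 3. It also shows that the continuous operator $K_s^\infty$, defined in the same way on $\mathcal W_s$, belongs to a Schatten class.

Extend $K_s$ and $K_s^\infty$ to $L^2(\Gamma)^2$ by their defining formula. If $r_h\rightharpoonup r$, the two properties above give $K_sr_h\to K^\infty_sr$ strongly. Hence $K_s\to K_s^\infty$ in norm. The nonzero eigenvalues of $K_s^\infty$ are the numbers $1/\mu$ with $\mu\in\Sigma_s$, and 4 follows.

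By (3.1), the quotients $\mathfrak a(U,U)/\|u\|^2$ of harmonic functions lie in the regions described in 5. So does $\Sigma$.

To see that $\Sigma\neq\emptyset$, we use Keldysh's argument. If $\Sigma_+$ were empty, $K=K_+^\infty$ would be quasinilpotent. For a quasinilpotent operator in a Schatten class, $(I-\mu K)^{-1}$ is an entire function of finite order [9, Section XI.9]. The vector $u=(I-\mu K)^{-1}Kr$ is the trace of a harmonic $U$ with

$$\mathfrak a(U,U)-\mu\|u\|^2=\langle r,u\rangle .$$

Thus $\|(I-\mu K)^{-1}K\|=O(1/|\mu|)$ at infinity, outside any sector around $\mathbb R_+$. The Phragmén–Lindelöf and Liouville theorems give $K=0$. Then, for every $r$, the solution $U$ defining $Kr$ is harmonic with zero trace, hence zero. This is impossible when $r$ is a nonzero trace of $\mathcal W_+$.

**Regime (M).** Every coarse element is joined to a facet of $\Gamma$ by a chain of boundedly many elements of its subdomain. By (2.8),

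$$\|V\|_0^2\le C\big(H^2\|\nabla V\|_0^2+b\|v\|^2\big)\qquad\forall V\in W.$$

This proves 2, and 1 for $W_0$. Property 5 is obvious. The rest takes three steps.

**Step 1: compactness.** For $U\in W_s$, let $m$ be the piecewise constant function formed by its coarse means. Put $s_{TT'}=s$ if the neighbors $T,T'$ are separated by $\Gamma$, and $s_{TT'}=1$ otherwise. By (2.8),

$$\mathcal E_s(m):=H^{d-2}\sum_{T,T'\text{ neighbors}}|m_T-s_{TT'}m_{T'}|^2\le C\|U\|_1^2,\qquad \|U-m\|_0^2+b\|u-m\|^2\le CH^2\|U\|_1^2. \tag{3.2}$$

For any piecewise constant $m$, vertex averaging gives $\mathcal Jm\in H^1(\Omega)$ with

$$H^{-1}\|m-\mathcal Jm\|_0+\|\nabla\mathcal Jm\|_0\le C\mathcal E_+(m)^{1/2}. \tag{3.3}$$

Let $\Delta_s$ be the matrix of $\mathcal E_s$ with respect to $H^d\sum|m_T|^2$. The Neumann Laplacian of $\Omega$ has at most $C\lambda^{d/2}$ eigenvalues below $\lambda\ge1$. By (3.3) and the min-max principle, the same holds for $\Delta_+$ when $\lambda\le cH^{-2}$. For larger $\lambda$ it holds by counting dimensions. Hence $\operatorname{tr}e^{-\tau\Delta_+}\le C_\tau$.

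For $c_0$ large, the entries of $c_0-\Delta_+$ are the absolute values of those of $c_0-\Delta_s$. Expanding the exponential gives $\operatorname{tr}e^{-\tau\Delta_s}\le\operatorname{tr}e^{-\tau\Delta_+}$. So $\Delta_s$ has boundedly many eigenvalues below $1/\tau$.

If $m$ is orthogonal to the corresponding eigenvectors, (3.2) gives $b\|u\|^2\le C(\tau+H^2)\|U\|_1^2$. Therefore the maps $U\mapsto\sqrt b\,u$, from $W_s$ to $X_s$, form a compact sequence.

**Step 2: passage to the limit.** Take a bounded sequence $U\in W_s$. Since $\mathcal E_+(|m|)\le\mathcal E_s(m)$, (3.2), (3.3) and Rellich's theorem give $|U|\to\varphi$ in $L^2(\Omega)$ along a subsequence. Piecewise constant functions satisfy $b\|\cdot\|^2\le C\|\cdot\|_0^2$. Approximating $\varphi$ by continuous functions and using (2.7), we obtain $b\|u\|^2\to\|\varphi\|_0^2$. As the sequence was arbitrary,

$$\big|b\|u\|^2-\|U\|_0^2\big|\le o(1)\|U\|_1^2\qquad\text{uniformly on }W_\pm. \tag{3.4}$$

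Let $\Phi(\zeta)=\sqrt{|\zeta|^2+\tau^2}-\tau$, and extend $\Phi(U)$ by zero outside $\Omega$. Its jump across any fine facet vanishes at the barycenter. By Taylor's formula, this jump is $O(h|\nabla U|)$ and its mean is $O(h^2|\nabla U|^2/\tau)$. The jumps therefore contribute $O(h)$, for fixed $\tau$, when the distributional gradient of $\Phi(U)$ is tested against a smooth field.

It follows that $\Phi(\varphi)\in H_0^1(\Omega)$, and that its gradient is the weak limit of the elementwise gradients of $\Phi(U)$. Pointwise, $a\nabla\Phi(U)\cdot\nabla\Phi(U)\le a\nabla U\cdot\nabla\bar U$. Using lower semicontinuity and then letting $\tau\to0$, we obtain

$$\liminf\int_\Omega a\nabla U\cdot\nabla\bar U\ge\lambda_1\|\varphi\|_0^2.$$

Let $\lambda^s_{1,h}\le\lambda^s_{2,h}\le\dots$ be the eigenvalues of this Dirichlet form on $W_s$, relative to $L^2(\Omega)$. We have shown that $\liminf\lambda_{1,h}^s\ge\lambda_1$. Interpolating the first eigenfunction gives $\lambda^+_{1,h}\to\lambda_1$.

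**Step 3: conclusion.** The forms $\mathfrak a$ and $\mathfrak a_0$ are diagonal in the corresponding eigenbasis, and $|\lambda^s_{j,h}+\eta|\ge c(\lambda^s_{j,h}+1)$. This proves 1, and 3 follows from Step 1.

Define two operators on $W_s$ by

$$\mathfrak a(\tilde KU,V)=b\langle u,v\rangle,\qquad \mathfrak a(\hat KU,V)=\int_\Omega U\bar V\qquad\forall V\in W_s .$$

The sequence $\tilde K$ is compact and has the same nonzero eigenvalues as $K_s$. The eigenvalues of $\hat K$ are $(\lambda^s_{j,h}+\eta)^{-1}$, and $\|\tilde K-\hat K\|\to0$ by (3.4). Property 4 follows from the first two assertions of Lemma 3.1. $\square$

### 3.3 Decoupling of the low and high frequencies

We first show that a solution with square integrable sources has little energy near $\Gamma$. The proof adapts Widman's hole-filling technique [24].

**Lemma 3.3.** *There is $\alpha\in(0,\frac14]$ with the following property. Let*

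$$F(V)=\int_\Omega f_1\bar V+\int_{\Gamma_R}f_2\bar V+\langle r,v\rangle,\qquad |F|=\|f_1\|_0+\|f_2\|_{\Gamma_R}+b^{-1/2}\|r\|.$$

*If $Y\in W_s$ satisfies $\mathfrak a_0(Y,V)=F(V)$ for all $V\in W_s$, then*

$$|\mathfrak a_0(Y,Lw)-F(Lw)|\le C(h/H)^\alpha h^{-1/2}\,|F|\,\|w\|\qquad\forall w\in X. \tag{3.5}$$

*Proof.* Normalize $|F|=1$, so that $\|Y\|_1\le C$. Let $\tilde F(V)=F(V)-\int_\Omega Y\bar V$. By (2.10), for each level $R$,

$$|\tilde F(V)|\le CR^{1/2}\big(R^{-1}\|V\|_0+\|\nabla V\|_0\big). \tag{3.6}$$

Let $\Gamma_\rho$ be the set of points of $\Omega$ within distance $\rho$ of $\Gamma$, and let $e(\rho)=\|\nabla Y\|_{\Gamma_\rho}^2$. Fix a level $R$ and put $\rho=R/N$, where $N$ is a large power of $2$ chosen below.

Take a cutoff $0\le\chi\le1$ with $|\nabla\chi|\le C/R$, supported within distance $CR$ of $\Gamma$, and equal to $1$ on all fine elements at distance at most $R$ from $\Gamma$. Let $Z=Y-I_RY$, and

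$$\Theta^2=\sum_T\big(R^{-2}\|Z\|_T^2+\|\nabla I_RY\|_T^2\big),$$

where the sum runs over the $T\in\mathcal T_R$ meeting the support of $\chi$. All the corresponding patches lie in $\Gamma_{C_1R}$, for a fixed power of two $C_1$. Put $E=e(C_1R)$.

Apply (2.12), whose last term vanishes here. Split each $L^{3/2}$ norm into the parts inside and outside $\Gamma_\rho$. Since $|\omega_T\cap\Gamma_\rho|\le CR^d/N$, Hölder's inequality gives

$$\Theta^2\le C\big(E-e(\rho)\big)+CN^{-1/3}E. \tag{3.7}$$

Let $V\in W_s$ be obtained by multiplying each degree of freedom of $Z$ by the value of $\chi$ at the barycenter of its facet. On a fine element $D$, with $\chi_D$ the value of $\chi$ at its center,

$$\|\nabla V-\chi_D\nabla Z\|_D\le CR^{-1}\|Z\|_D,\qquad\|V\|_D\le C\|Z\|_D.$$

Test the equation with $V$. Using (3.6), then (3.7) and Young's inequality, we get

$$e(\rho)\le CE^{1/2}\big(\Theta+R^{1/2}\big)\le\tfrac14E+C_2\big(E-e(\rho)+N^{-1/3}E+R\big),$$

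with $C_2$ independent of $N$. Choose $N$ such that $C_2N^{-1/3}\le\frac14$. Then

$$e(R/N)\le\vartheta\,e(C_1R)+R,\qquad\vartheta=\frac{C_2+1/2}{C_2+1}<1.$$

Apply this inequality with $R=(NC_1)^ih$ for $i=1,\dots,j$, where $j$ is the last index for which $R\le\sqrt{hH}$. We obtain

$$e(C_1h)\le C\vartheta^j+C\sqrt{hH}\le C(h/H)^{2\alpha}$$

for some $\alpha\in(0,\frac14]$. The function $Lw$ is supported in $\Gamma_{C_1h}$. Hence (3.5) follows from (2.11), and from (3.6) with $R=h$. $\square$

Fix $s$. By Proposition 3.2, for $(r,w)\in X_s\times X_{-s}$ there is a unique $U\in Lw+W_s$ such that $\mathfrak a(U,V)=\langle r,v\rangle$ for all $V\in W_s$. It is the unique harmonic function with $P_sSu=r$ and $P_{-s}u=w$. Write the remaining components of its trace and flux as

$$P_su=b^{-1}K_sr+G_sw,\qquad P_{-s}Su=G'_sr+M_sw. \tag{3.8}$$

For the form $\mathfrak a_0$, the last matrix is $M_s^0$.

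**Proposition 3.4.** *Let $\varepsilon=\sqrt{b/k_{\max}}$. Then*

$$\varepsilon\|G_s\|+\varepsilon\|G'_s\|+k_{\max}^{-1}\|M_s-M_s^0\|\le C(h/H)^\alpha.$$

*Proof.* Recall that $\varepsilon\approx\sqrt{bh}$. Let $w'\in X_{-s}$.

Let $U$ correspond to $(r,0)$, so that $\|U\|_1\le Cb^{-1/2}\|r\|$. It satisfies the hypothesis of Lemma 3.3 with $F(V)=\langle r,v\rangle-(\mathfrak a-\mathfrak a_0)(U,V)$, and $|F|\le Cb^{-1/2}\|r\|$. Since

$$\langle G'_sr,w'\rangle=\mathfrak a(U,Lw')=\mathfrak a_0(U,Lw')-F(Lw'),$$

the bound for $G_s'$ follows.

Now let $U$ correspond to $(0,w)$, so that $\|U\|_1\le Ch^{-1/2}\|w\|$. Let $U^*\in W_s$ solve $\mathfrak a(V,U^*)=\langle v,r\rangle$ for all $V\in W_s$. Then

$$0=\mathfrak a(U,U^*)=\langle G_sw,r\rangle+\mathfrak a(Lw,U^*).$$

The previous argument, applied to the adjoint form, bounds $G_s$.

Finally, let $U'$ correspond to $(0,w')$ for the form $\mathfrak a_0$. Take $F=(\mathfrak a-\mathfrak a_0)(U,\cdot)$, and let $Y$ be as in Lemma 3.3. Since $U'-Lw'\in W_s$ and $\mathfrak a_0(Y,U')=0$,

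$$\langle(M_s-M^0_s)w,w'\rangle=F(U')=F(Lw')-\mathfrak a_0(Y,Lw').$$

Here $|F|\le Ch^{-1/2}\|w\|$, and (3.5) gives the last bound. $\square$

### 3.4 Localization of the slow eigenvalues

Assume that $\ell\ne0$ and that $\ell+S$ is invertible. By (2.4), $z$ is an eigenvalue of $\mathbf T(\ell)$ if and only if

$$z(\ell u+q)=\Pi(\ell u-q),\qquad q=Su, \tag{3.9}$$

for some $u\neq0$. Write

$$z=s\,\frac{1-\sigma}{1+\sigma}. \tag{3.10}$$

Every $z$ has such a representation with $|\sigma|\le1$. With $u_\pm=P_\pm u$ and $q_\pm=P_\pm q$, equation (3.9) becomes

$$q_s=\sigma\ell\,u_s,\qquad\ell\,u_{-s}=\sigma\,q_{-s}. \tag{3.11}$$

The value $\sigma=0$ is excluded, since it gives $(r,w)=(0,0)$ in (3.8). Set $\ell=\xi\sqrt{bk_{\max}}$ and take $(q_s,\ell u_{-s})$ as the unknown. By (3.8),

$$z\in\operatorname{sp}\mathbf T(\ell)\iff\frac\varepsilon\sigma\in\operatorname{sp}\mathbf A_s,\qquad \mathbf A_s=\begin{pmatrix}\xi K_s&\varepsilon G_s\\ \varepsilon G'_s&\xi^{-1}k_{\max}^{-1}M_s\end{pmatrix}. \tag{3.12}$$

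Proposition 3.4 controls the large eigenvalues of $\mathbf A_s$, which correspond to $z$ near $\pm1$. The next result shows that no other eigenvalue can be slow.

**Proposition 3.5.** *Assume that $|\xi|\ge c$ and $\operatorname{Re}\xi\ge c|\xi|$. Then $\ell+S$ is invertible. If $z$ is an eigenvalue of $\mathbf T(\ell)$ with $1-|z|\le Cb/|\ell|$, written as in (3.10) with $|\sigma|\le1$, then $|\sigma|=O(b/|\ell|)$.*

*Proof.* Let $\phi=\operatorname{Arg}\ell$. By (3.1), harmonic functions satisfy

$$\operatorname{Re}\big(e^{-i\phi}\mathfrak a(U,U)\big)\ge c\|U\|_1^2-Cb\|u\|^2. \tag{3.13}$$

Since $|\ell|/b=|\xi|/\varepsilon\to\infty$, the matrix $\ell+S$ is invertible.

Suppose that $p=|\sigma\ell|/b\to\infty$ along a subsequence. Normalize $u$ in (3.9) by

$$b\big(\|u\|^2+|\ell|^{-2}\|q\|^2\big)=1.$$

**Step 1: the energy is bounded.** Taking norms in (3.9) gives

$$4\operatorname{Re}\big(\bar\ell\,\mathfrak a(U,U)\big)=(1-|z|^2)\|\ell u+q\|^2\le C|\ell|.$$

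By (3.13), $\|U\|_1\le C$.

**Step 2: the component $u_s$ is not small.** Put $x=b\|u_s\|^2$ and $y=b|\ell|^{-2}\|q_{-s}\|^2$. By (3.11), $(1+|\sigma|^2)(x+y)=1$, and

$$\mathfrak a(U,U)=\sigma\ell\|u_s\|^2+\overline{(\sigma/\ell)}\,\|q_{-s}\|^2.$$

The two terms on the right have moduli $px$ and $py$. Hence $|x-y|\le C/p$, and eventually $\frac15\le x\le1$.

**Step 3: a coarse test function.** Take $R=H$ in regime (M), and a small fixed level $R$ in regime (F). Then $h/R\to0$, and $bR$ is as small as we wish. Let $V=I_RU\in W_s$.

We have $b/|\ell|^2\le Ch$. From (2.10), (2.12), (3.11) and Lemma 2.3,

$$b\|u-v\|^2\le CbR+Cb\|Q_Ru_{-s}\|^2\le CbR+C(h/R)^{1/2}.$$

With Step 2, this gives $b|\langle u_s,v\rangle|\ge\frac1{10}$. Moreover $|\sigma/\ell|=pb/|\ell|^2\le Cph$, so that

$$\|V\|_1\le C\big(1+R^{-1/2}\|u_{-s}\|\big)\le C\big(1+p\,(h/R)^{1/2}\big).$$

Finally $\mathfrak a(U,V)=\langle q_s,v\rangle=\sigma\ell\langle u_s,v\rangle$. Therefore $p\le C+Cp\,(h/R)^{1/2}$, which contradicts $p\to\infty$. $\square$

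## 4 Characterization of the optimal parameter

### 4.1 The convergence factor

For $\operatorname{Re}\xi>0$, define

$$\mathcal R(\xi)=\min\left(\operatorname{Re}\xi,\ \min_{\mu\in\Sigma}\operatorname{Re}\frac\mu\xi\right).$$

By property 5 of Proposition 3.2, the inner minimum exists and is continuous in $\xi$. It does not change if $\Sigma$ is replaced by $\mathcal K$.

**Theorem 4.1.** *Let $\ell=\xi\sqrt{bk_{\max}}$, in regime (F) or (M).*

1. *If $|\xi|\ge c$ and $\operatorname{Re}\xi\ge c|\xi|$, then (1.4) holds. In particular, if $\xi$ tends to a finite $\xi_0$ with $\operatorname{Re}\xi_0>0$, then $(1-\delta(\ell))/(2\varepsilon)\to\mathcal R(\xi_0)$.*
2. *If $\xi\to\infty$, or if $\xi\to\xi_0$ with $\operatorname{Re}\xi_0\le0$, then $\limsup\,(1-\delta(\ell))/\varepsilon\le0$.*

*Proof.* If $\ell=0$ or $\ell+S$ is singular, then $\delta(\ell)\ge1$. These cases do not occur in 1 and are harmless in 2, so we exclude them. Passing to subsequences, assume that $\xi\to\xi_0\in\mathbb C\cup\{\infty\}$ and $\xi/|\xi|\to e^{i\phi}$. Note that $b/|\ell|=\varepsilon/|\xi|$, and that for small $\sigma$ in (3.10),

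$$1-|z|=2\operatorname{Re}\sigma+O(|\sigma|^2). \tag{4.1}$$

By Proposition 3.4,

$$\begin{aligned}\xi\mathbf A_s&=\big(\xi^2K_s\oplus k_{\max}^{-1}M_s^0\big)+O\big((h/H)^\alpha\big)&&\text{if }\xi_0\ne\infty,\\ \xi^{-1}\mathbf A_s&=(K_s\oplus0)+o(1)&&\text{if }\xi_0=\infty.\end{aligned} \tag{4.2}$$

Lemma 3.1 applies, with $t_0=1$ and $t_0=0$ respectively. The matrices have size $O(h^{-d})$, and $(h/H)^\alpha\log(1/h)\to0$ in both regimes.

**Step 1: a high frequency eigenvalue.** Suppose $\xi_0\ne\infty$. Choose $s$ with $\|M_s^0\|=k_{\max}$. By the third assertion of Lemma 3.1 and (3.12), $\mathbf T(\ell)$ has an eigenvalue with

$$\sigma\sim\varepsilon\xi. \tag{4.3}$$

**Step 2: low frequency eigenvalues.** Suppose $\xi_0\ne0$, and let $\mu\in\Sigma$. By Proposition 3.2 and the second assertion of Lemma 3.1, $\mathbf T(\ell)$ has an eigenvalue with

$$\sigma\sim\varepsilon\mu/\xi, \tag{4.4}$$

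except possibly if $\xi_0\ne\infty$ and $\xi_0^2/\mu\in(0,1]$.

Assertion 2 follows from (4.1), (4.3) and (4.4).

Assume from now on the hypotheses of 1. In the exceptional case of Step 2 we have $\operatorname{Re}(\mu/\xi_0)\ge\operatorname{Re}\xi_0$, so (4.3) already gives the required bound. Thus

$$\limsup\frac{|\ell|}{2b}\big(1-\delta(\ell)\big)\le\mathfrak m:=\min\Big(|\xi_0|^2\cos\phi,\ \min_{\mu\in\Sigma}\operatorname{Re}(e^{-i\phi}\mu)\Big). \tag{4.5}$$

**Step 3: there is no slower eigenvalue.** Take an eigenvalue $z$ with $|z|=\delta(\ell)$, written with $|\sigma|\le1$. By (4.5) and Proposition 3.5, $\xi\sigma/\varepsilon$ is bounded. By (3.12) and (4.2), it is also bounded away from zero. Extract a subsequence on which $s$ is constant and $\xi\sigma/\varepsilon\to\mu_0$.

The first assertion of Lemma 3.1 leaves two possibilities. Either $\mu_0$ is a cluster point of $\Sigma_h$, and so lies in $\Sigma+\mathbb R_+$. Or $\xi_0$ is finite and $\mu_0=\xi_0^2/t$ with $t\in(0,1]$. In both cases $\operatorname{Re}(e^{-i\phi}\mu_0)\ge\mathfrak m$.

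By (4.1), $\frac{|\ell|}{2b}(1-\delta(\ell))\to\operatorname{Re}(e^{-i\phi}\mu_0)$. In view of (4.5), this limit equals $\mathfrak m$, which is (1.4). $\square$

### 4.2 Solution of the min-max problem

**Lemma 4.2.** *If $\mathcal K$ meets $\mathbb R_-$, then $\mathcal R\le0$. Otherwise $\operatorname{Re}\sqrt\mu$ has a unique minimum point $\mu_*$ on $\mathcal K$. The function $\mathcal R$ then has the unique maximum point $\sqrt{\mu_*}$, and its maximum is $\operatorname{Re}\sqrt{\mu_*}>0$.*

*Proof.* If $\mu\in\mathbb R_-$ and $\operatorname{Re}\xi>0$, then $\operatorname{Re}(\mu/\xi)\le0$. This gives the first claim.

Otherwise, $\operatorname{Re}\sqrt\mu$ is positive on $\mathcal K$. By Proposition 3.2, it tends to infinity at infinity in $\mathcal K$. Let $\mu_*=|\mu_*|e^{i\theta}$, $|\theta|<\pi$, be a minimum point, and let $\xi_*=\sqrt{\mu_*}$. Differentiating along the segment from $\mu_*$ to any $\mu\in\mathcal K$ gives

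$$\operatorname{Re}\frac{\mu-\mu_*}{\xi_*}\ge0.$$

Hence $\mathcal R(\xi_*)=\operatorname{Re}\xi_*$.

Conversely, let $\xi=|\xi|e^{i\phi}$ with $|\phi|<\pi/2$ and $\mathcal R(\xi)>0$. Then

$$\mathcal R(\xi)^2\le\operatorname{Re}\xi\ \operatorname{Re}\frac{\mu_*}\xi=\frac{|\mu_*|}2\big(\cos\theta+\cos(\theta-2\phi)\big)\le(\operatorname{Re}\xi_*)^2.$$

Equality requires $\phi=\theta/2$ and $\operatorname{Re}\xi=\operatorname{Re}(\mu_*/\xi)$, that is $\xi=\xi_*$. This also proves the uniqueness of $\mu_*$. $\square$

**Theorem 4.3.** *In regime (F) or (M), assume that $\mathcal K\cap\mathbb R_-=\emptyset$. Then $1-\delta^*\sim2\varepsilon\operatorname{Re}\sqrt{\mu_*}$. A sequence of complex parameters satisfies $1-\delta(\ell)\sim1-\delta^*$ if and only if $\ell\sim\sqrt{bk_{\max}\mu_*}$.*

*If instead $\mathcal K\cap\mathbb R_-\ne\emptyset$, then $\delta^*\ge1-o(\varepsilon)$.*

*Proof.* From any sequence of parameters, extract a subsequence on which $\xi$ converges in $\mathbb C\cup\{\infty\}$. Apply Theorem 4.1 and Lemma 4.2.

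In the first case, the upper limit of $(1-\delta(\ell))/(2\varepsilon)$ is strictly less than $\operatorname{Re}\sqrt{\mu_*}$ unless $\xi\to\sqrt{\mu_*}$. If $\xi\to\sqrt{\mu_*}$, the quotient tends to $\operatorname{Re}\sqrt{\mu_*}$. In the second case the upper limit is always nonpositive.

Apply this to parameters with $\delta(\ell)\le\delta^*+\varepsilon^2$, and in the first case also to $\ell^*$. All the assertions follow. $\square$

*Remark 4.1.* At $\ell^*$ the two terms in (1.4) are equal. This is the equioscillation property for a general decomposition. The point $\mu_*$ is taken in the convex hull, and is not required to be an eigenvalue.

*Remark 4.2.* Lemma 4.2 also explains the two cases in (1.2). Take for $\Sigma$ the hyperbola branch $\{\omega(k):k\ge k_{\min}\}$. Then $\Sigma+\mathbb R_+$ is convex. At the point of the hyperbola with argument $\theta$,

$$(\operatorname{Re}\sqrt\omega)^2=\cos^2\frac\theta2\ \sqrt{\frac{\operatorname{Im}\eta}{\sin2\theta}}.$$

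The derivative of this function has the sign of $-\cos(3\theta/2)$. Hence $\operatorname{Arg}\mu_*=\min(\theta_{\min},\pi/3)$, and $\sqrt{k_{\max}\mu_*}$ is equivalent to the non-overlapping parameter of [6].

## 5 Applications

### 5.1 Subdomains of different sizes

In regime (F), suppose that $\eta$ and $\beta$ are real and that (2.1) is coercive. The map $U\mapsto|U|$ sends $\mathcal W_-$ into $\mathcal W_+$ without increasing $\mathfrak a(U,U)$. Hence non-resonance holds, and (1.5) applies with

$$\mu_*=\min\left\{\frac{\mathfrak a(U,U)}{2\int_\Gamma|U|^2}:\ U\in H^1(\Omega),\ U=0\text{ on }\Gamma_D,\ U|_\Gamma\neq0\right\}.$$

Consider next the configuration of [6, Section 5.1], without overlap. The domain $(-c_1,c_2)\times D$ is cut at $x=0$, with $a=I$, Dirichlet conditions and a constant $\eta\in\mathbb C\setminus\mathbb R_-$. Separation of variables in (2.6) gives

$$\Sigma=\Big\{\tfrac12\,\omega(k)\big(\coth(c_1\omega(k))+\coth(c_2\omega(k))\big)\Big\},$$

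where $k^2$ runs through the Dirichlet eigenvalues of $D$. By Remark 2.1, (1.5) applies for all $c_1,c_2>0$. For real $\eta$, $\mu_*$ is the value at $k_{\min}$. The mesh need not be a tensor product.

### 5.2 Many subdomains and the angle $\pi/3$

**Theorem 5.1.** *In regime (M), formulas (1.6) hold.*

*Assume in addition that $\operatorname{Im}\eta>0$, and let $\theta_{\min}=\operatorname{Arg}\sqrt{\eta+\lambda_1}$. Let $|\ell|^2\ge c\,bk_{\max}$ and $\operatorname{Arg}\ell\to\phi\in(-\frac\pi2,\frac\pi2)$. Then eventually*

$$\delta(\ell)<1\ \text{ if }\ \phi>2\theta_{\min}-\frac\pi2,\qquad\delta(\ell)>1\ \text{ if }\ \phi<2\theta_{\min}-\frac\pi2.$$

*In particular, a parameter of modulus $\approx\sqrt{k_{\max}}$ with the phase (1.2) gives convergence if $\theta_{\min}<\pi/3$, and divergence if $\theta_{\min}>\pi/3$.*

*Proof.* Here $\mathcal K$ is the half-line $\eta+\lambda_1+\mathbb R_+$, along which $\operatorname{Re}\sqrt\mu$ increases. So $\mu_*=\eta+\lambda_1$, and (1.6) is (1.5).

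By (1.4), the sign of $1-\delta(\ell)$ is eventually that of $\cos(2\theta_{\min}-\phi)$, provided this number is not zero. For the phase (1.2), the angle $2\theta_{\min}-\phi$ equals $3\theta_{\min}/2$ if $\theta_{\min}\le\pi/3$, and $2\theta_{\min}-\pi/6$ otherwise. It crosses $\pi/2$ exactly at $\theta_{\min}=\pi/3$. $\square$

*Remark 5.1.* In [6], $k_{\min}^2$ is the first eigenvalue of the cross-section. For a pipe of length $A$, $\lambda_1=k_{\min}^2+\pi^2/A^2$. The dichotomy therefore also holds with the original $k_{\min}$, once $A$ is large enough. The condition $0<\operatorname{Arg}\ell<\pi/2$, which ensures convergence for two half-pipes, does not ensure it for many subdomains.

### 5.3 The optimal control problem

Benamou [1] reduces the distributed control of the Poisson equation, with control cost $\nu>0$, to (2.1) with $a=I$ and $\eta=i/\sqrt\nu$. See also [6, Section 4].

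**Corollary 5.2.** *Fix $\nu>0$, and let $\delta^*_{\mathbb R}$ be the infimum of $\delta$ over real parameters. In regime (M),*

$$\frac{1-\delta^*}{1-\delta^*_{\mathbb R}}\longrightarrow\operatorname{Re}\sqrt{1+\frac{i}{\lambda_1\sqrt\nu}}.$$

*This limit is equivalent to $(2\lambda_1)^{-1/2}\nu^{-1/4}$ as $\nu\to0$.*

*Proof.* For real $\xi>0$, $\mathcal R(\xi)=\min(\xi,\lambda_1/\xi)$, whose maximum is $\sqrt{\lambda_1}$.Theorem 4.1 gives $1-\delta^*_{\mathbb R}\sim2\varepsilon\sqrt{\lambda_1}$. Compare with (1.6). $\square$

On the hyperbola of Remark 4.2, the corresponding ratio is $\cos(\theta_{\min}/2)/\sqrt{\cos\theta_{\min}}$, which is below $1.1$ because $\theta_{\min}<\pi/4$. The two-subdomain model thus predicts a gain of at most ten percent from a complex parameter. With many subdomains the gain is unbounded.

### 5.4 The Helmholtz equation without damping

**Theorem 5.3.** *Fix a decomposition, and let $\eta$ be real.*

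1. *Assume that $a$ is Lipschitz on each coarse element, that $\operatorname{Im}\beta\ge0$, and that $\operatorname{Im}\beta>0$ on a nonempty open part of $\Gamma_R$. Assume that $\mathfrak a$ is nondegenerate on $\mathcal W_0$. Then the decomposition is non-resonant and $\mathcal K\cap\mathbb R_-=\emptyset$. Hence (1.5) holds, and $1-\delta^*\approx\sqrt h$.*
2. *Assume that $\beta$ is real and that the decomposition is non-resonant. If $\mathfrak a$ is positive on $\mathcal W_0$ and takes a negative value on $\mathcal W_+$, then $\delta^*\ge1-o(\sqrt h)$.*

*Proof.* 1. Let $U\in\mathcal W_s$ satisfy (2.6) with $\operatorname{Im}\mu\le0$. Taking $V=U$ and imaginary parts shows that $U$ vanishes on an open part of $\Gamma_R$. By the boundary condition, so does its conormal derivative.

We use unique continuation [15, Section 17.2]. For a second order elliptic equation with real Lipschitz principal part and bounded lower order terms, a solution on a connected open set which vanishes on a ball vanishes identically. Extending $U$ by zero across the boundary, we find that $U=0$ on one coarse element.

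By the definition of $\mathcal W_s$ and by (2.6), $U$ then has zero Cauchy data on the common facet of each neighboring element. Repeating the argument gives $U=0$ in $\Omega$.

The case $\mu=0$ gives non-resonance. The general case shows that $\Sigma$ lies in the open upper half-plane. By property 5 of Proposition 3.2, there is $\tau>0$ such that $|\mu|\ge\tau$ and $0<\operatorname{Arg}\mu\le\pi-\tau$ on $\Sigma$. Thus $\operatorname{Re}(e^{-i(\pi-\tau)/2}\mu)\ge c>0$ on $\mathcal K$, and $\mathcal K$ avoids $\mathbb R_-$. Apply Theorem 4.3.

2. Since $\mathfrak a$ is Hermitian and positive on $\mathcal W_0$, harmonic extension minimizes it for a given trace. The infimum of $\mathfrak a(U,U)/\|u\|^2$ over nonzero harmonic functions of $\mathcal W_+$ is therefore negative. By (3.1) and the compactness of the trace, it is finite and attained. It is then a negative element of $\Sigma_+$, and Theorem 4.3 applies. $\square$

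The second case describes a lossless cavity above its first eigenfrequency, cut into small subdomains. There, no complex parameter achieves the rate $1-c\sqrt h$. By the first case, for piecewise Lipschitz $a$, an arbitrarily small absorbing patch restores this rate.

## 6 Extensions

### 6.1 Other discretizations and overlap

The proofs use the fact that every interface unknown belongs to exactly two subdomains. Conforming elements have unknowns at the cross points, which require a separate treatment [12]. Overlapping decompositions and Ventcel conditions are not covered either.

### 6.2 Other asymptotic regimes

The coefficients are fixed throughout, and the remainders are not claimed to be uniform in the frequency or in the control cost. The cases in [6, Section 5.3], where $\eta$ grows as $h$ decreases, remain outside this analysis. So does the limit $H\to0$ with $H/h$ bounded, where Proposition 3.4 no longer makes the coupling blocks in (3.12) small.

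## References

[1] J.-D. Benamou. A domain decomposition method with coupled transmission conditions for the optimal control of systems governed by elliptic partial differential equations. *SIAM J. Numer. Anal.*, 33:2401–2416, 1996.

[2] J.-D. Benamou and B. Després. A domain decomposition method for the Helmholtz equation and related optimal control problems. *J. Comput. Phys.*, 136:68–82, 1997.

[3] S. C. Brenner. Poincaré–Friedrichs inequalities for piecewise $H^1$ functions. *SIAM J. Numer. Anal.*, 41:306–324, 2003.

[4] W. Chen, X. Xu, and S. Zhang. On the optimal convergence rate of a Robin-Robin domain decomposition method. arXiv:1112.4327, 2011.

[5] X. Claeys and E. Parolin. Robust treatment of cross points in optimized Schwarz methods. arXiv:2003.06657, 2020.

[6] B. Delourme and L. Halpern. A complex homographic best approximation problem. Application to optimized Robin-Schwarz algorithms, and optimal control problems. Preprint hal-02554807v1, 2020.

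[7] B. Després. *Méthodes de décomposition de domaine pour les problèmes de propagation d'ondes en régime harmonique*. PhD thesis, Université Paris IX Dauphine, 1991.

[8] V. Dolean, M. J. Gander, and A. Kyriakis. Closed form optimized transmission conditions for complex diffusion with many subdomains. arXiv:2204.09754, 2022.

[9] N. Dunford and J. T. Schwartz. *Linear Operators, Part II*. Interscience, 1963.

[10] M. J. Gander. Optimized Schwarz methods. *SIAM J. Numer. Anal.*, 44:699–731, 2006.

[11] M. J. Gander. On the influence of geometry on optimized Schwarz methods. *SeMA J.*, 53:71–78, 2011.

[12] M. J. Gander and F. Kwok. Best Robin parameters for optimized Schwarz methods at cross points. *SIAM J. Sci. Comput.*, 34:A1849–A1879, 2012.

[13] P. R. Garabedian. Estimation of the relaxation factor for small mesh size. *Math. Tables Aids Comput.*, 10:183–185, 1956.

[14] A. Girouard, A. Henrot, and J. Lagacé. From Steklov to Neumann via homogenisation. *Arch. Ration. Mech. Anal.*, 239:981–1023, 2021.

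[15] L. Hörmander. *The Analysis of Linear Partial Differential Operators III*. Springer, 1985.

[16] W. Kahan. Spectra of nearly Hermitian matrices. *Proc. Amer. Math. Soc.*, 48:11–17, 1975.

[17] T. Kato. *Perturbation Theory for Linear Operators*. Springer, second edition, 1976.

[18] P.-L. Lions. On the Schwarz alternating method. III: a variant for nonoverlapping subdomains. In *Third International Symposium on Domain Decomposition Methods for Partial Differential Equations*. SIAM, 1990.

[19] S. Loisel. Condition number estimates for the nonoverlapping optimized Schwarz method and the 2-Lagrange multiplier method for general domains and cross points. *SIAM J. Numer. Anal.*, 51:3062–3083, 2013.

[20] S. H. Lui. A Lions non-overlapping domain decomposition method for domains with an arbitrary interface. *IMA J. Numer. Anal.*, 29:332–349, 2009.

[21] C. Pechstein. A unified theory of non-overlapping Robin-Schwarz methods: continuous and discrete, including cross points. arXiv:2204.03436, 2022.

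[22] L. Qin and X. Xu. On a parallel Robin-type nonoverlapping domain decomposition method. *SIAM J. Numer. Anal.*, 44:2539–2558, 2006.

[23] A. H. Schatz. An observation concerning Ritz–Galerkin methods with indefinite bilinear forms. *Math. Comp.*, 28:959–962, 1974.

[24] K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Math.*, 5:299–308, 1971.
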